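# One Low Rank Approximation for All Permutation Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank approximations are usually judged by one of two kinds of criteria: 1. Unitarily invariant norms, for all of which PCA is optimal. 2. Entrywise criteria such as $\ell_1$ and $\ell_0$, for which PCA can be very poor. We ask whether a single approximation can be good under all criteria. We show that for every matrix and every $r$ there is one matrix of rank $\tilde O(r)$ that competes with the best rank $r$ approximation in *every* norm that ignores the order of the rows and of the columns. Its error ratio is $1$ in unitarily invariant norms, $\tilde O(\sqrt r)$ in entrywise symmetric norms, and $\tilde O(r)$ in the rest. The exponents $1/2$ and $1$ are optimal, and a nearly logarithmic increase in rank is unavoidable. A polynomial time algorithm, which combines selected and extracted features and is not told the norm, meets the first two guarantees up to logarithmic factors. We also prove that $\ell_0$ is compatible with the Schatten $p$-norm exactly when $p\le2$.

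## 1 Introduction

A compact representation of data is often computed once and then used for many purposes. One user cares about squared error, another about robustness to outliers, and a third about the worst entry. Each could compute a separate approximation. We study how much they lose by sharing one.

Let $X$ be a real $m\times n$ matrix with $m,n\ge2$, and let $1\le r\le\min(m,n)$. For an error criterion $\Theta$ define

$$E_\Theta(X,r)=\min_{\operatorname{rank}L\le r}\Theta(X-L).$$

The **ratio** of a matrix $B$ in $\Theta$ is the least $K$ with $\Theta(X-B)\le K\,E_\Theta(X,r)$. Observe that the competitor $L$ changes with $\Theta$, while $B$ does not. We put $\Lambda=\lceil\log_2 mn\rceil$, and $\tilde O$ hides fixed powers of $\Lambda$.

### 1.1 Previous work and the state of the art

**Unitarily invariant criteria.** Mirsky (1960) proved that the truncated singular value decomposition $X_r$ has ratio $1$ in all unitarily invariant norms at once. See (Noferini and Poloni 2026) for a recent account of such simultaneous optimality results. They rely on invariance under rotations, which entrywise criteria other than the Frobenius norm lack.

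**Entrywise criteria.** Here algorithms are designed for one criterion at a time. Guarantees were given for $\ell_1$ by Song, Woodruff, and Zhong (2017), for $\ell_p$ by Chierichetti et al. (2017), and for $\ell_0$ by Bringmann, Kolev, and Woodruff (2017). For a prescribed $p$, ratio $\tilde O(r^{|1/p-1/2|})$ is attainable in polynomial time with rank $\tilde O(r)$. This is due to Mahankali and Woodruff (2021) for $p<2$, and to Woodruff and Yasuda (2023) for $p>2$. More time or more rank buys smaller ratios for a prescribed $p$. See also (Ban et al. 2019; Anderson, Bakshi, and Hopkins 2026).

**Hybrid representations.** He et al. (2019) represent data with both selected columns and extracted features, and optimize a unitarily invariant criterion by heuristic search. In experiments with Schatten $p$-norms, $p\le2$, they found that a larger share of selected features lowers the $\ell_0$ and $\ell_1$ errors. They proposed the hybrid as a way of balancing the two kinds of criteria. This raises the question of whether a good balance always exists. We know of no earlier theorem that answers it, even for the pair consisting of $\ell_1$ and the Frobenius norm.

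### 1.2 Our results

A norm is **permutation invariant** if it is unchanged by reordering rows and by reordering columns. The class contains the unitarily invariant norms and the **entrywise symmetric** norms, which depend only on the multiset of absolute values of the entries. It also contains mixed norms, $p\to q$ operator norms, and the cut norm. We prove an approximate form of Mirsky's theorem for this entire class.

| Family of norms | Ratio of one matrix of rank $\tilde O(r)$ | Lower bound for the family |
|---|---|---|
| Unitarily invariant | $1$ | |
| Entrywise symmetric | $\tilde O(\sqrt r)$ | $\Omega(\sqrt{r/\log n})$ |
| Permutation invariant | $\tilde O(r)$ | $\Omega(r/\log n)$ |

Table 1: The same matrix achieves all three upper bounds. The lower bounds persist if the rank may be any fixed polynomial in $r$.

**The construction.** We collect $\tilde O(r)$ features, divide the rows into a few blocks, and run a truncated least squares fit in each block. The blocks are chosen so that no row has much influence on its fit. To treat all norms together, we show that it suffices to collect the optimal features of $O(\Lambda^2)$ particular norms.

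**The main contributions.**

- One approximation for all permutation invariant norms, with optimal exponents (Theorems 1 and 4).
- A polynomial time algorithm that is as accurate as PCA in the Frobenius norm and has ratio $\tilde O(r^{|1/p-1/2|})$ for all $p\in[1,\infty]$ simultaneously (Theorem 2).
- A threshold at $p=2$ for combining $\ell_0$ with the Schatten $p$-norm (Theorems 3 and 4).

## 2 Permutation invariant error criteria

We write $\|Y\|_p$ for entrywise norms, $\|Y\|_0$ for the number of nonzero entries, and $\|Y\|_F$, $\|Y\|_{\rm op}$ for the Frobenius and spectral norms. Euclidean length is $|v|$. The sum of the $t$ largest absolute entries is $\operatorname{top}_t(Y)$. The largest sum of absolute values in a row or a column of $M$ is $[M]$. The centering matrix, of whichever size $k$ fits, is $C=I-\mathbf 1\mathbf 1^T/k$. It satisfies $[C]\le2$ and $\|C\|_{\rm op}\le1$.

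We use the following known results.

- **Ky Fan dominance** (Bhatia 1997). If $\operatorname{top}_t(Y)\le\operatorname{top}_t(Z)$ for all $t$, then $\Theta(Y)\le\Theta(Z)$ for all entrywise symmetric $\Theta$. Checking only powers of two loses a factor of $2$.
- **Grothendieck's inequality** (Pisier 2012). If $|f_i|,|g_j|\le1$, then the matrix $(\langle f_i,g_j\rangle)$ is a convex combination of matrices $2yz^T$ with $\|y\|_\infty,\|z\|_\infty\le1$.
- **Matrix Chernoff** (Tropp 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices, each of spectral norm at most $\beta$. If the sum has mean $\mu I$, then it is $\succeq\mu I/2$ except with probability $ke^{-\mu/(8\beta)}$.
- **Reweighting** (Cohen et al. 2015, Lemma 1 and Theorem 2). Let $\alpha>0$. In a matrix of rank at most $r$, one can multiply at most $r/\alpha$ columns by numbers in $[0,1]$ so that each column $l$ of the resulting matrix $\tilde L$ satisfies $l^T(\tilde L\tilde L^T)^+l\le\alpha$.

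### 2.1 Neither extraction nor selection is enough

Let $X$ be block diagonal, with blocks $2kI_h$ and the $k\times k$ all-ones matrix. PCA with $h$ components leaves $\ell_1$ error $k^2$, while a rank one matrix achieves $2kh$.

For selection we use an example of Boutsidis, Drineas, and Magdon-Ismail (2014). Let $X$ consist of a row of ones above $I_n$, so that its best rank one spectral error is at most $1$. Select any $h$ columns. They are orthogonal to the vector that is $1$ in the first row and $-1$ in their $h$ identity rows. The spectral error is therefore at least $\sqrt{(n-h)/(h+1)}$.

### 2.2 Comparing matrices without a norm

Write $Y\prec Z$ if $Y$ is a convex combination of matrices $\Pi Z\Pi'$, where $\Pi,\Pi'$ are signed permutation matrices. If $Y_i\prec c_iZ$ with $c_i\ge0$, then $\sum Y_i\prec cZ$ for all $c\ge\sum c_i$. If $Y\prec Z$, then $\Theta(Y)\le\Theta(Z)$ for every seminorm invariant under signed permutations.

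**Proposition 1:**

a. $MZM'\prec[M][M']Z$ for square matrices $M,M'$.

b. If $Y\prec K\,CZC$, then $\Theta(CYC)\le16K\,\Theta(Z)$ for every permutation invariant norm.

**Proof:** If $[M]\le1$, the matrix of absolute values of $M$ is doubly substochastic, and hence a convex combination of partial permutation matrices. Give these the signs of $M$. Each is then the average of two signed permutation matrices. This proves a.

For b, note that $M=C\Pi C$ has zero row and column sums, and $[M]\le4$. Its positive and negative parts thus have the same row sums and the same column sums, all at most $2$. Add a common nonnegative matrix to both parts to make all sums equal $2$. Then $M=2(M_1-M_2)$ with $M_1,M_2$ doubly stochastic. By Birkhoff's theorem, multiplication by $M$ increases $\Theta$ by a factor of at most $4$. Apply this on both sides of $Z$. ■

For integers $a\le m$ and $b\le n$, define the **block norms**

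$$\rho_{ab}(Z)=\max_{y\in\mathcal K_a,\;z\in\mathcal K_b}y^TZz,\qquad \mathcal K_a=\{y:\|y\|_1\le1,\ \|y\|_\infty\le1/a\}.$$

**Proposition 2:**

a. If vectors $\Phi_i,\Gamma_j$ satisfy $(|\Phi_i|)_i\in\alpha\mathcal K_a$ and $(|\Gamma_j|)_j\in\mathcal K_b$, then $\sum_{ij}Z_{ij}\langle\Phi_i,\Gamma_j\rangle\le2\alpha\rho_{ab}(Z)$.

b. Let $Y_{ij}=\langle F_i,G_j\rangle$, with at most $a$ nonzero vectors $F_i$ and at most $b$ nonzero vectors $G_j$. If $\max|F_i|\cdot\max|G_j|\le\alpha\rho_{ab}(Z)$, then $Y\prec2\alpha Z$.

**Proof:** For a, apply Grothendieck's inequality to the normalized vectors.

For b, the same inequality writes $Y$ as a convex combination of matrices $2\alpha\rho_{ab}(Z)uv^T$. Here $u,v$ have entries in $[-1,1]$ and supports of size at most $a,b$. Let $y,z$ attain $\rho_{ab}(Z)$. Then $\rho_{ab}(Z)uv^T=(uy^T)Z(zv^T)$ and $[uy^T],[zv^T]\le1$. Proposition 1a applies. ■

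## 3 Least squares in blocks

Projecting a subspace $\mathcal E$ out of the data never increases a unitarily invariant norm, but it can greatly increase $\ell_1$ or $\ell_\infty$. The algorithm in Fig.1 removes $\mathcal E$ while controlling all of these norms. We write $U_T$ for the rows of $U$ indexed by $T$.

```
Input:  an orthonormal basis U of E, of size m × d, with rows u_i.
Output: a partition of the rows into blocks, and matrices P, R.
1  Set η = (mn)^(-4), δ = η²/m, γ = d ln(1 + 1/δ).
2  while some rows are unassigned do
3      Let T be the unassigned rows, and t their number.
4      while some i in T has u_iᵀ (δI + U_Tᵀ U_T)^(-1) u_i > 2γ/t do
5          Remove i from T.
6      Make T a block. Let P_T be the orthogonal projection on the
         eigenvectors of U_T U_Tᵀ with eigenvalue at least δ.
7  Let P be block diagonal with blocks P_T, and R = (I − P)(I − UUᵀ).
```

Figure 1: The block residual algorithm

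**Lemma 1:** Let $\kappa=4\gamma=O(d\Lambda)$.

a. There are at most $\Lambda$ blocks. For each $a$, the blocks of size less than $a$ contain fewer than $2a$ rows in total.

b. Every row of $P_T$ has length at most $\sqrt{\kappa/|T|}$.

c. $R=I-P-\Delta$, where $\Delta=(I-P)UU^T$ has $\|\Delta\|_{\rm op}\le\eta$ and $[\Delta]\le1$.

d. $R\mathcal E=0$, $\ \|R\|_{\rm op}\le1$, $\ [R]\le2+\sqrt\kappa$, and $\operatorname{rank}(I-R)\le d(\Lambda+1)$.

**Proof of Lemma 1:** The determinant of $G_T=\delta I+U_T^TU_T$ always lies in $[\delta^d,(1+\delta)^d]$, so it can fall by a factor of at most $e^\gamma$. Each removal multiplies it by $1-u_i^TG_T^{-1}u_i<e^{-2\gamma/t}$. Hence fewer than $t/2$ rows are removed, and each block takes more than half of the unassigned rows. This bounds the number of blocks. It also shows that fewer than $2a$ rows are unassigned just before the first block of size less than $a$ is formed.

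Comparing eigenvalues gives $P_T\preceq2U_TG_T^{-1}U_T^T$. So the diagonal entries of $P_T$, which are its squared row lengths, are at most $4\gamma/t\le\kappa/|T|$. This proves b, and Cauchy–Schwarz gives $[P]\le\sqrt\kappa$.

Next, $\|\Delta\|_{\rm op}^2\le\sum_T\|(I-P_T)U_T\|_{\rm op}^2\le m\delta=\eta^2$, and $[\Delta]\le\sqrt m\,\eta\le1$. Finally, $R$ is a product of orthogonal projections, and $\Delta$ and each $P_T$ have rank at most $d$. ■

## 4 Three variants of the construction

The first variant applies Fig.1 to optimal features. The second applies it to randomly selected columns together with principal components. The third replaces each block fit by a fit to a few sampled rows.

**Theorem 1:** For every $X$ and $r$ there is a matrix $B$ of rank $O(r\Lambda^3)$ whose ratio is

a. at most $1$ in every unitarily invariant norm;

b. $O(\sqrt r\,\Lambda^{3/2})$ in every entrywise symmetric norm;

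c. $O(r\Lambda^4)$ in every permutation invariant norm.

**Theorem 2:** The algorithm in Fig.2 uses polynomially many arithmetic operations and eigendecompositions, and returns $B$ of rank $O(r\Lambda^4)$. With probability at least $1-1/(mn)$, the ratio of $B$ is simultaneously

a. at most $1$ in the Frobenius norm, and at most $\Lambda$ in every unitarily invariant norm;

b. $\tilde O(\sqrt r)$ in every entrywise symmetric norm;

c. $\tilde O(r^{|1/p-1/2|})$ in $\ell_p$ for every $1\le p\le\infty$.

**Theorem 3:** Let $0<p\le2$ and $1/(mn)\le\epsilon\le1$. For every $X$ and $r$ there is a matrix $B$ of rank $O(r\Lambda^2)$ with ratio at most $1+\epsilon$ in the Schatten $p$-norm, $\tilde O(\sqrt r)$ in $\ell_1$, and $\tilde O(r^2/\epsilon)$ in $\ell_0$.

All implied constants in these theorems are absolute.

### 4.1 Proofs for all norms

Let $X'=CXC$. For $0\le i,j\le\Lambda$ put $a_i=\min(2^i,m)$ and $b_j=\min(2^j,n)$. Let $\mathcal E$ be spanned by the columns of the following matrices of rank at most $r$:

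- the truncated singular value decomposition $X'_r$;
- a best approximation $L_t$ of $X'$ in $\operatorname{top}_t$, for each power of two $t\le mn$;
- a best approximation $L_{ab}$ of $X'$ in $\rho_{ab}$, for each pair $(a,b)=(a_i,b_j)$.

Apply Fig.1 to $\mathcal E$. Then $d=O(r\Lambda^2)$ and $\kappa=O(r\Lambda^3)$. (If $X'=0$, Theorem 1 holds with $B=X$.)

For a competitor $L$ we have $RX'=R(X'-L)+RL$. The difficulty is the term $RL$, because $R$ was built without knowing $L$. Lemma 3 controls this term at each scale $(a,b)$ outside a few rows and columns. Lemma 4 joins the scales. In this subsection a single subscript on $F,G,\Psi,\Phi$ denotes a row.

**Lemma 2:** Let $a\ge1$. Every $k$-dimensional space of column vectors has a basis matrix $F$, a matrix $\Psi$ with $\Psi^TF=I$, and nonnegative weights $w\in\mathcal K_a$ such that:

a. Fewer than $a/2$ rows have $|F_i|>2$.

b. $|\Psi_i|\le kw_i$, and $\Psi=\operatorname{diag}(\sqrt w)\tilde\Psi$ with $\|\tilde\Psi\|_{\rm op}\le\sqrt k$.

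**Proof of Lemma 2:** Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min(1,\max(0,x-1))$. Let $v_i$ be the rows of any basis matrix. Minimize

$$\frac ka\sum_i\varphi(|Mv_i|)-\ln|\det M|$$

over invertible $M$. The first term is nonnegative and grows linearly with $\|M\|_{\rm op}$. So the objective tends to infinity as $M$ becomes large or singular, and a minimizer exists.

Put $F_i=Mv_i$, $w_i=\varphi'(|F_i|)/a$, and $f_i=F_i/|F_i|$, with $f_i=0$ if $F_i=0$. Differentiating along $(I+xA)M$, for all matrices $A$, gives

$$k\sum_iw_i|F_i|f_if_i^T=I.\tag{1}$$

Taking traces, $\sum w_i|F_i|=1$. A row with $|F_i|>2$ contributes more than $2/a$, which proves a. Since $w_i>0$ only when $|F_i|>1$, we also get $\sum w_i\le1$ and $k\sum w_if_if_i^T\preceq I$.

Take $\Psi_i=kw_if_i$ and $\tilde\Psi_i=k\sqrt{w_i}f_i$. Then $\Psi^TF=I$ by (1), and $\tilde\Psi^T\tilde\Psi\preceq kI$. ■

**Lemma 3:** Let $\operatorname{rank}L\le r$, $N=X'-L$, and $(a,b)=(a_i,b_j)$. There are exceptional sets of at most $3a$ rows and at most $b$ columns outside which $RL$ has a factorization $FG^T$ with

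$$\max_u|F_u|\cdot\max_v|G_v|=O(r\Lambda^2)\,\rho_{ab}(N).$$

No row is exceptional if $a=1$, and no column is exceptional if $b=1$.

**Proof of Lemma 3:** Put $Z=L-L_{ab}$. Then $RL=RZ$, and the optimality of $L_{ab}$ gives $\rho_{ab}(Z)\le2\rho_{ab}(N)$.

Declare exceptional all rows in blocks of size less than $a$. The restriction of $RL$ to the other rows has rank $k\le r$, and we may assume $k\ge1$. Apply Lemma 2 to its column space, and extend $\Psi$ and $w$ by zeros. Declare the rows with $|F_u|>2$ exceptional as well. Lemmas 1a and 2a give the claims about rows.

The restriction equals $FG^T$, where

$$G=Z^T\Phi,\qquad\Phi=R^T\Psi=\Psi-P\Psi-\Delta^T\Psi.$$

We bound the vector of row lengths of each term, using $\|\Psi\|_{\rm op}\le\sqrt{k/a}$.

- For $\Psi$ this vector lies in $k\mathcal K_a$.
- The rows of $\Delta^T\Psi$ have length at most $\eta\sqrt k\le1/m$, so the vector lies in $\mathcal K_a$.
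- $P\Psi$ vanishes on the small blocks. In a block with $|T|\ge a$, each row has length at most $\sqrt{\kappa/|T|}\sqrt{k/a}\le\sqrt{\kappa k}/a$. The lengths in this block sum to at most
$$\sqrt{|T|}\,\|P_T\Psi_T\|_F\le\sqrt{k|T|}\,\|P_T\operatorname{diag}(\sqrt{w_T})\|_F\le\Big(\kappa k\sum_{u\in T}w_u\Big)^{1/2}.$$
Summing over the blocks shows that the vector lies in $\sqrt{\kappa k\Lambda}\,\mathcal K_a$.

Thus $(|\Phi_u|)_u\in\alpha\mathcal K_a$ with $\alpha=k+1+\sqrt{\kappa k\Lambda}=O(r\Lambda^2)$.

For the $b$ longest rows of $G$, let $\Gamma_v$ have length $1/b$ and point along $G_v$. Set the other $\Gamma_v$ to zero. By Proposition 2a, the average length of these $b$ rows is

$$\sum_v\langle G_v,\Gamma_v\rangle=\sum_{u,v}Z_{uv}\langle\Phi_u,\Gamma_v\rangle\le4\alpha\rho_{ab}(N).$$

Hence fewer than $b$ indices have $|G_v|>4\alpha\rho_{ab}(N)$. These are the exceptional columns. ■

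**Lemma 4:** For $0\le i,j\le\Lambda$, let $\mathcal I_{ij}$ be a set of at most $3a_i$ rows and $\mathcal J_{ij}$ a set of at most $3b_j$ columns. Suppose that all $\mathcal I_{0j}$ and $\mathcal J_{i0}$ are empty. Then $\mathbf 1\mathbf 1^T$ is a sum of terms $\frac12xy^T$, two for each $(i,j)$, where $x,y$ have entries in $\{0,\pm1\}$ and

- $x$ vanishes on $\mathcal I_{ij}$ and has at most $48a_i$ nonzeros;
- $y$ vanishes on $\mathcal J_{ij}$ and has at most $48b_j$ nonzeros.

**Proof of Lemma 4:** We use a discrete Green formula. Identify $(i,j)$ with the cell $[i,i+1]\times[j,j+1]$ of a square grid. At a grid vertex $u$, let $x_u$ be the indicator of the union of the sets $\mathcal I$ of the adjacent cells. Define $y_u$ in the same way from the sets $\mathcal J$. Then reset $x_u=\mathbf 1$ along the right side of the grid and $y_u=\mathbf 1$ along the top. By assumption, $x_u=0$ along the left side and $y_u=0$ along the bottom.

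To a directed edge $u\to v$ assign $\frac12(x_u+x_v)(y_v-y_u)^T$, which changes sign when the edge is reversed. Sum counterclockwise around the boundary of the grid. Only the right side contributes, and it telescopes to $\mathbf 1\mathbf 1^T$.

The boundary sum equals the total of the sums around all cells. For a cell with corners $1,2,3,4$ in counterclockwise order, that sum is

$$\tfrac12(x_3-x_1)(y_4-y_2)^T+\tfrac12(x_2-x_4)(y_3-y_1)^T.$$

At the corners of cell $(i,j)$, all four vectors $x_u$ equal $1$ on $\mathcal I_{ij}$, so their differences vanish there. Each has at most $4\cdot3\cdot2a_i$ nonzeros. This includes the reset vectors, since $a_\Lambda=m$. The same reasoning applies to $y$. ■

**Proof of Theorem 1:** Take $B=X-C(RX')C$. Since $B=(X-X')+C(I-R)X'C$ and $X-X'$ has rank at most $2$, the rank of $B$ is $O(r\Lambda^3)$.

For a, we have $X-B=CR(X'-X'_r)C$, where $C$ and $R$ are contractions. Mirsky's theorem gives $\Theta(X-B)\le E_\Theta(X',r)\le E_\Theta(X,r)$.

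For b and c, let $L^*$ attain $E_\Theta(X,r)$. Put $L=CL^*C$ and $N=X'-L=C(X-L^*)C$. For each power of two $t\le mn$, Proposition 1a gives

$$\operatorname{top}_t(RX')=\operatorname{top}_t(R(X'-L_t))\le[R]\operatorname{top}_t(X'-L_t)\le[R]\operatorname{top}_t(N).$$

If $\Theta$ is entrywise symmetric, Ky Fan dominance and $[C]\le2$ now yield $\Theta(X-B)\le32[R]\,\Theta(X-L^*)$. This proves b.

For c, apply Lemma 4 to the exceptional sets of Lemma 3, and multiply the resulting identity entrywise by $RL$. This writes $RL$ as a sum of $O(\Lambda^2)$ terms $\frac12\operatorname{diag}(x)\,RL\operatorname{diag}(y)$.

A term of cell $(i,j)$ avoids the exceptional rows and columns of that cell, so it inherits the factorization bound of Lemma 3. It splits into at most $48^2$ pieces, each supported on at most $a_i$ rows and $b_j$ columns. By Proposition 2b each piece is $\prec O(r\Lambda^2)N$. Therefore $RL\prec O(r\Lambda^4)N$. Since $RN\prec[R]N$, we obtain

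$$RX'=RN+RL\prec O(r\Lambda^4)\,C(X-L^*)C.$$

Proposition 1b completes the proof. ■

### 4.2 Proofs for the hybrid algorithm

The algorithm in Fig.2 is given no error criterion. Its features are selected columns and principal components, cut into row blocks. In this subsection a single subscript on a matrix denotes columns, except in $P_T$, and $Y_{T,j}$ is the part of column $j$ in block $T$.

```
Input:  the matrix X, the integer r.
Output: the approximation B.
1  Set s = 256 r Λ², θ = 1/(2Λ), and J = {1, ..., n}.
2  while J is nonempty do
3      Let b = |J|. Select a list S of s independent uniform members of J.
4      Run Fig.1 on the span of X_S and the top r left singular
         vectors of X, obtaining R.
5      For each power of two a ≤ m, mark the ⌊θb⌋ columns j in J
         with the largest top_a(R X_j).
6      Accept each unmarked j: set B_j = X_j − R X_j and delete j from J.
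```

Figure 2: The norm-free hybrid algorithm

**Lemma 5:** Consider one round. Before $S$ is drawn, fix $L$ of rank at most $r$, and a set $J_0\subset J$ that omits at most $\theta b/4$ columns. Except with probability $(mn)^{-4}$, there are a set $J_1\subset J_0$ omitting at most $\theta b/2$ columns of $J$, and a linear map $\mathcal T$, such that $\mathcal T(X-L)=RX_{J_1}$ and, for all $Y$ and $1\le p\le\infty$,

$$\Big(\frac1b\sum_{j\in J_1}\|(\mathcal TY)_j\|_p^2\Big)^{1/2}\le O(\Lambda^2r^{|1/p-1/2|})\max_{j\in J_0}\|Y_j\|_p.\tag{2}$$

**Proof of Lemma 5:** Reweight $L_{J_0}$ with $\alpha=4r/(\theta b)$, and give weight zero to $J\setminus J_0$. Call the weights $w_j$ and the result $\tilde L$. Let $J_1=\{j:w_j=1\}$.

Apply Matrix Chernoff on the column space of $\tilde L$, in coordinates where $\tilde L\tilde L^T=I$, with $\mu=s/b$ and $\beta=\alpha$. Except with probability $re^{-4\Lambda}\le(mn)^{-4}$, we have $\tilde L_S\tilde L_S^T\succeq\frac s{2b}\tilde L\tilde L^T$. The matrix $A=\operatorname{diag}(w_S)\tilde L_S^+L_{J_1}$ then satisfies

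$$L_SA=L_{J_1},\qquad\|A\|_{\rm op}^2\le2b/s,\qquad|A_j|^2\le2b\alpha/s\le1.$$

Define $\mathcal TY=R(Y_{J_1}-Y_SA)$. Since $RX_S=0$, we have $\mathcal T(X-L)=RX_{J_1}$. The map uses only columns in $J_0$, so in proving (2) we may assume that all columns have $\|Y_j\|_p\le1$. Put $V=Y_SA$.

For $p=2$ we have $\|V\|_F^2\le2b$, and the left side of (2) is at most $1+\sqrt2$.

For $p\in\{1,\infty\}$ we have $\|RY_j\|_p\le2+\sqrt\kappa$ and $\|(I-\Delta)V_j\|_p\le2\|A_j\|_1\le2\sqrt s$. It remains to bound $PV$. For $p=\infty$, Lemma 1b gives

$$\sum_j\|PV_j\|_\infty^2\le\sum_T\frac\kappa{|T|}\sum_j|V_{T,j}|^2\le\sum_T\frac\kappa{|T|}\cdot\frac{2b}s\cdot s|T|\le2b\kappa\Lambda.$$

For $p=1$, use Cauchy–Schwarz and $|P_Ty|\le\sqrt{\kappa/|T|}\,\|y\|_1$:

$$\sum_j\|PV_j\|_1^2\le\Lambda\sum_T|T|\sum_j|P_TV_{T,j}|^2\le\frac{2b\kappa\Lambda}s\sum_{i\in S}\sum_T\|Y_{T,i}\|_1^2\le2b\kappa\Lambda.$$

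Here $\kappa=O(r\Lambda^3)$. So the norm of $\mathcal T$ from $\ell_\infty(\ell_p)$ to the normalized $\ell_2(\ell_p)$ is $O(\sqrt r\Lambda^2)$ at $p=1,\infty$, and $O(1)$ at $p=2$. Over complex scalars this norm is log-convex in $1/p$, by the Riesz–Thorin theorem for mixed norms (Benedek and Panzone 1961). Passing to complex scalars costs a factor of at most $2$, and (2) follows. ■

**Proof of Theorem 2:** Line 5 uses at most $\Lambda$ values of $a$, so each round accepts at least half of $J$. There are at most $\Lambda$ rounds, each contributing rank $O(r\Lambda^3)$.

On the set $J'$ accepted in a round, the error is $R(X-X_r)_{J'}$. Summing squared Frobenius norms gives the first claim in a. The triangle inequality gives the second.

For b and c we use the following consequence of Line 5. Suppose that $g$ is nondecreasing, and that all but $\theta b$ columns of $J$ satisfy $\operatorname{top}_a(RX_j)\le g(a)$ for all $a$. When $a$ is a power of two, every violator is marked. Hence

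$$\operatorname{top}_a(RX_j)\le2g(a)\quad\text{for all }a\text{ and all accepted }j.\tag{3}$$

For b, fix a power of two $t\le mn$. Let $L$ be optimal for $\operatorname{top}_t$, with error $e$. Write $X-L=N'+N''$, where $N''$ holds the $t$ largest entries in absolute value. Then $\|N''\|_1=e$ and $\|N'\|_\infty\le e/t$.

In each round take $J_0=\{j\in J:\|N''_j\|_1\le4e/(\theta b)\}$. Apply (2) to $N'$ with $p=\infty$ and to $N''$ with $p=1$. By Markov's inequality, after discarding $\theta b/4$ columns in each case, the remaining columns of $J_1$ satisfy

$$\operatorname{top}_a(RX_j)\le Ke\,(a/t+1/b),\qquad K=\tilde O(\sqrt r).$$

At most $\theta b$ columns of $J$ were lost in total, so (3) applies. Summing over columns and rounds, the absolute values of any $t$ entries of $X-B$ add up to at most $2Ke(1+\Lambda)$. Ky Fan dominance gives b.

For c, first let $1/p\in\{1/\Lambda,2/\Lambda,\dots,1\}$. Let $L$ be optimal for $\ell_p$, with error $e$. Take $J_0=\{j\in J:\|(X-L)_j\|_p^p\le4e^p/(\theta b)\}$. By (2), all but $\theta b$ columns satisfy $\|RX_j\|_p\le Keb^{-1/p}$, where $K=\tilde O(r^{|1/p-1/2|})$.

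Use (3) with $g(a)=Keb^{-1/p}a^{1-1/p}$. The $a$-th largest error in an accepted column is then at most $2Ke(ab)^{-1/p}$. Thus

$$\|X-B\|_p^p\le(2Ke)^p\Lambda(1+\ln m).$$

Changing $1/p$ by at most $1/\Lambda$ changes both the norm and $r^{|1/p-1/2|}$ by a factor of at most $2$, so c follows for all $p$.

Lemma 5 was used at most $2\Lambda(\Lambda+1)\le(mn)^3$ times, which gives the probability bound. ■

### 4.3 Proof for $\ell_0$

A least squares fit spreads one corrupted entry over a whole block. A fit to a few sampled rows usually misses that entry.

**Lemma 6:** Let $\mathcal E_0\subset\mathbb R^m$ have dimension $k$, and let $N$ be an $m\times n$ matrix. There is a matrix $Q$ of rank $O(k\Lambda)$, with entries in $[-1,1]$, such that $Qv=v$ on $\mathcal E_0$ and $\|QN\|_0\le O(k\Lambda)\|N\|_0$.

**Proof of Lemma 6:** Let $v_i$ be the rows of a basis matrix. Say that a set $\Sigma$ covers $i$ if $v_i$ is a combination of $\{v_j:j\in\Sigma\}$ with coefficients in $[-1,1]$. We use such coefficients as row $i$ of $Q$, which ensures that $Q$ fixes $\mathcal E_0$.

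Suppose $t$ rows of $Q$ are still undefined. Call light the $\lceil t/2\rceil$ of them in which $N$ has the fewest nonzeros. Each has at most $2\|N\|_0/t$ nonzeros. We claim that some set of at most $2k$ light rows covers half of the light rows.

This is clear if there are at most $2k$ of them. Otherwise draw $2k+1$ distinct light rows at random. A maximum volume basis for their span, chosen among them, covers them all by Cramer's rule. By symmetry, the first $2k$ cover the last with probability above $1/2$. Averaging proves the claim.

The step defines at least $t/4$ rows of $Q$ using at most $2k$ columns. It contributes at most $t\cdot2k\cdot2\|N\|_0/t$ nonzeros to $QN$. There are $O(\Lambda)$ steps. ■

**Proof of Theorem 3:** Let $L_0,L_1$ be optimal for $\ell_0,\ell_1$. The matrix $X_r$ is optimal for every Schatten criterion, by interlacing of singular values. Let $\mathcal E_0$ be spanned by the columns of these three matrices. Obtain $Q$ from Lemma 6 with $N=X-L_0$, and run Fig.1 on the range of $Q$. Then $\kappa=O(r\Lambda^2)$.

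Write $P_T=V_TV_T^T$ with $V_T$ orthonormal. Put $\sigma=c\kappa\Lambda/\epsilon$ for a large absolute constant $c$, and $\pi_T=\min(1,\sigma/|T|)$. Let $\Omega_T$ be diagonal, with independent entries equal to $1/\pi_T$ with probability $\pi_T$, and zero otherwise.

By Matrix Chernoff, with probability at least $0.9$ all blocks satisfy $V_T^T\Omega_TV_T\succeq I/2$. On this event let $\tilde P$ be block diagonal with blocks

$$\tilde P_T=V_T(V_T^T\Omega_TV_T)^{-1}V_T^T\Omega_T.$$

Otherwise put $\tilde P=0$. Define $\tilde R=(I-\tilde P)(I-Q)$ and $B=X-\tilde RX$. Then $\operatorname{rank}B=O(r\Lambda^2)$ and $\tilde R\mathcal E_0=0$.

On the event we have $\tilde PP=P$ and $\|I-\tilde P\|_{\rm op}\le3m$. Hence

$$\|\tilde R-(I-\tilde P)\|_{\rm op}=\|(I-\tilde P)\Delta Q\|_{\rm op}\le3m^2\eta\le1/(4mn).\tag{4}$$

*Entrywise errors.* Fix a vector $y$. The vector $\tilde P_Ty_T$ vanishes unless a nonzero entry of $y_T$ is sampled. Also $\|\tilde P_Ty_T\|_1\le2\sqrt\kappa\,\|\Omega_Ty_T\|_1$ by Lemma 1b. Therefore

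$$\mathbb E\|\tilde Py\|_0\le\sigma\|y\|_0,\qquad\mathbb E\|\tilde Py\|_1\le2\sqrt\kappa\,\|y\|_1.$$

Sum the first bound over the columns of $(I-Q)(X-L_0)$, and the second over those of $X-L_1$. Markov's inequality, together with (4) in the case of $\ell_1$, gives both entrywise claims. Each adds at most $0.1$ to the failure probability.

*Schatten error.* Put $M=(I-P)\tilde P^T\tilde P(I-P)$. On the event, $I-\tilde P=(I-P)-\tilde P(I-P)$, and the two terms have orthogonal ranges. With (4) this gives

$$\tilde R^T\tilde R\preceq(1+\epsilon/4)^2(I+M).$$

For $z=(I-P)y$, the vector $V_T^T\Omega_Tz_T$ has mean zero and expected squared length at most $\kappa|z_T|^2/\sigma$. Thus $\mathbb EM\preceq\epsilon'I$ with $\epsilon'=4\kappa/\sigma$.

Let $N=X-X_r$, and put $\xi_0=\operatorname{tr}(N^TN)^{p/2}$ and $\xi=\operatorname{tr}(N^T(I+M)N)^{p/2}$. For $p\le2$ this trace function is monotone and concave on positive semidefinite matrices. So $\xi\ge\xi_0$ always, and $\mathbb E\xi\le(1+p\epsilon'/2)\xi_0$. By Markov's inequality applied to $\xi-\xi_0$, with probability at least $0.9$ we have $\xi\le(1+5p\epsilon')\xi_0$. The Schatten ratio is then at most $(1+\epsilon/4)\exp(5\epsilon')\le1+\epsilon$.

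All four events hold together with probability at least $0.6$. ■

## 5 Lower bounds

The following bounds apply to every matrix $B$, however it is computed.

**Theorem 4:**

a. Let $16\le r<n$ and $X=I_n$. Every $B$ of rank at most $n/r$ has ratio at least $\frac14\sqrt{r/\ln n}$ in the Frobenius norm or in $\ell_\infty$.

b. There is an absolute $c>0$ such that, whenever $n=hr^2\ge2$ and $\ln n\le cr$, some $n\times n$ matrix $X$ has the following property. Every $B$ of rank at most $h$ has ratio at least $cr/\ln n$ in some permutation invariant norm.

c. Let $r=1$, and let $h,\mu\ge2$ be integers. There is a square $X$ of size $n\le2\mu^{3h}$ for which every $B$ of rank less than $h$ has ratio at least $\sqrt\mu/(4h^2)$ in $\ell_1$ or in the Frobenius norm.

d. Let $r=1$ and $2<p\le\infty$. There are $c>0$ and arbitrarily large $n\times n$ matrices $X$ for which every $B$ of rank at most $n^c$ has ratio at least $n^c$ in $\ell_0$ or in the Schatten $p$-norm.

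Taking $n$ to be a large fixed power of $r$ in a and b gives the lower bounds of Table 1. Taking $\mu$ to be a large fixed power of $h$ in c shows that polylogarithmic ratios require rank $\Omega(\log n/\log\log n)$, already for $r=1$.

### 5.1 Proofs

**Proof of Theorem 4a:** Let $V$ be a random $n\times r$ sign matrix. By Hoeffding's inequality and a union bound, $\|I-VV^T/r\|_\infty\le2\sqrt{\ln n/r}$ with positive probability.

Suppose the Frobenius ratio of $B$ is at most $\sqrt r/4$. Then $\|B\|_F\le(1+\sqrt r/4)\sqrt n\le\sqrt{rn}/2$, so $\operatorname{tr}B\le\sqrt{n/r}\,\|B\|_F\le n/2$. Some diagonal entry of $I-B$ is therefore at least $1/2$. ■

**Proof of Theorem 4b:** Put $t=r^2$. Let $U_1,\dots,U_h$ be independent standard Gaussian $t\times r$ matrices, with rows $u_1,\dots,u_n$ in all. Let $W_j$ have $U_jU_j^T$ as its $j$-th diagonal block and zeros elsewhere. Take $X=\sum_jW_j$, and define

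$$\Theta_j(Y)=\max_{\Pi,\Pi'}\langle W_j,\Pi Y\Pi'\rangle,$$

with the maximum over signed permutations. This is a permutation invariant seminorm. It is a norm because Proposition 1a lets us isolate any entry of $Y$ and move it onto a nonzero entry of $W_j$.

The singular values of $U_j$ lie within $\sqrt r+x$ of $\sqrt t$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek 2001). If $c$ is small, then with probability at least $3/4$ they lie in $[\sqrt t/2,3\sqrt t/2]$ for all $j$.

Fix $j$, an injection $\pi$ from the indices of block $j$ into $\{1,\dots,n\}$, and signs $\varepsilon_i$. For $l\ne j$ put

$$H_l=\sum_{i:\ \pi(i)\in\text{block }l}\varepsilon_i\,u_iu_{\pi(i)}^T.$$

Condition on a value of $U_j$ that satisfies the singular value bounds. The tuple $(H_l)_{l\ne j}$ is the image of a standard Gaussian vector under a linear map of norm at most $3\sqrt t/2$. Its expected squared length is at most $r\|U_j\|_F^2\le9t^2/4$. By Gaussian concentration, its length exceeds $\frac32(t+x\sqrt t)$ with probability at most $e^{-x^2/2}$.

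There are at most $h(2n)^t$ choices of $j,\pi,\varepsilon$. Taking $x^2=2(t+2)\ln(2n)$, we can fix the matrices so that the singular value bounds hold and $\sum_l\|H_l\|_F^2=O(t^2\ln n)$ for every choice.

Each value $\langle W_j,\Pi(X-W_j)\Pi'\rangle$ equals $\sum_{l\ne j}\langle H_l,H'_l\rangle$ for two such choices. Since $W_j$ has rank $r$, Cauchy–Schwarz gives

$$E_{\Theta_j}(X,r)\le\Theta_j(X-W_j)=O(t^2\ln n).$$

Suppose $B$ has rank at most $h$, and ratio at most $K$ in every $\Theta_j$ and in the spectral norm. Then $\|B\|_{\rm op}\le(K+1)\|X\|_{\rm op}$ and $\|X\|_{\rm op}\le9t/4$. Using $\langle X,B\rangle\le h\|X\|_{\rm op}\|B\|_{\rm op}$, we get

$$\frac{hrt^2}{16}\le\langle X,X\rangle=\sum_j\langle W_j,X-B\rangle+\langle X,B\rangle\le O(hKt^2\ln n)+6h(K+1)t^2.$$

Since $r$ is large when $c$ is small, $K=\Omega(r/\ln n)$. ■

**Proof of Theorem 4c:** Let the vector $u$ have $h$ groups of entries, where group $i$ consists of $\mu^{3i}$ entries equal to $\mu^{-2i}$. Block $(i,j)$ of $uu^T$ has $\ell_1$ norm $\mu^{i+j}$ and squared Frobenius norm $\mu^{-i-j}$. Let $X$ keep the blocks with $i+j\le h+1$ and be zero elsewhere. Then

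$$\|X\|_1\le2h\mu^{h+1},\qquad\|X-uu^T\|_F^2\le2h\mu^{-h-2}.$$

Suppose $B$ has ratio at most $K$ in both norms. Form $h\times h$ matrices $\bar X,\bar B$ by averaging over each block and dividing by $\mu^{-2i-2j}$. By Jensen's inequality:

- For $i+j\ge h+2$, the $\ell_1$ bound gives $|\bar X_{ij}-\bar B_{ij}|\le2Kh/\mu$.
- For $i+j\le h+1$, the Frobenius bound gives $|\bar X_{ij}-\bar B_{ij}|\le K\sqrt{2h/\mu}$.

Hence $\|\bar X-\bar B\|_{\rm op}\le2Kh^2/\sqrt\mu$. Up to the order of its columns, $\bar X$ is a triangular matrix of ones. Its inverse is a difference matrix of spectral norm at most $2$. Since $\operatorname{rank}\bar B\le\operatorname{rank}B<h$, we must have $\|\bar X-\bar B\|_{\rm op}\ge1/2$. ■

**Proof of Theorem 4d:** Fix $k\ge2$ with $(k-1)/k>2/p$. Let $X$ be the incidence matrix of points and hyperplanes in the $k$-dimensional projective space over a field of large order $q$. Then $n=(1+o(1))q^k$, and each row and column has $g=(1+o(1))q^{k-1}$ ones.

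Any two rows share the same number of ones, so all singular values but the first are at most $\sqrt g$. The optimal rank one Schatten error is thus at most $n^{1/p}\sqrt g=g\,n^{-\Omega(1)}$.

For small $c$ and large $n$, a Schatten ratio below $n^c$ forces $\|X-B\|_{\rm op}\le g/2$. Then $\|B\|_{\rm op}\le3g/2$, and

$$ng/2\le\mathbf 1^TB\mathbf 1\le\sqrt{\|B\|_0}\,\|B\|_F\le\tfrac32g\sqrt{\|B\|_0\operatorname{rank}B}.$$

So $\|B\|_0\ge n^{2-c}/9$, whereas $\|X\|_0=O(n^{2-1/k})$. If $2c<1/k$, the $\ell_0$ ratio exceeds $n^c$ for large $n$. ■

## 6 Relationship to previous work

The question comes from the experiments of He et al. (2019). Their algorithm finds the exact optimum for one criterion with a fixed budget of features. Ours spend a polylogarithmic factor more features and serve many criteria. Theorem 4c shows that some such increase is needed by any method. Theorems 3 and 4d show that the range $p\le2$ used in their $\ell_0$ experiments is exactly the range in which a worst case guarantee of this kind exists.

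Simultaneous approximation in many norms has been studied in scheduling and resource allocation (Azar et al. 2004; Goel and Meyerson 2006). The reduction to the norms $\operatorname{top}_t$ is standard there. It does not reach general permutation invariant norms, which depend on the arrangement of the entries as well as on their sizes. Lemmas 3 and 4 supply a replacement for low rank matrices.

Several of our tools adapt known ideas.

- Bounded low rank operators that fix a given subspace are the subject of the uniform approximation property (Pełczyński and Rosenthal 1975). Lemma 1 is a quantitative statement of this type. Its inner loop is a regularized form of the outlier removal of Dunagan and Vempala (2004).
- Lemma 2 is a variant of the extremal basis argument of Lewis (1978).
- Sampling columns, fitting a constant fraction of them, and repeating is due to Chierichetti et al. (2017), as is the maximum volume argument in Lemma 6. Mahankali and Woodruff (2021) and Woodruff and Yasuda (2023) sharpened that scheme for a prescribed loss. They have smaller logarithmic factors than Theorem 2, and their features are uncut columns. In Fig.2 both the fit and the acceptance rule are independent of the loss.
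- The entrywise approximation of the identity in Theorem 4a is classical. See (Alon 2009).

## 7 Concluding remarks

Mirsky's theorem has an approximate extension from rotations to permutations. Up to logarithmic factors in the rank and in the ratio, the price of not knowing the norm is $\sqrt r$ for entrywise symmetric norms and $r$ for all permutation invariant norms. Paying it requires no loss of accuracy relative to rank $r$ PCA.

Theorems 1 and 3 are existence results, since their proofs start from exact optimizers. We do not claim an efficient algorithm for Theorem 1c. The powers of $\Lambda$ have not been optimized, nor has the dependence on $r$ in the $\ell_0$ ratio. The algorithm in Fig.2 has not been evaluated experimentally.
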